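# A sharp coupling threshold for the oscillatory instability of sparse inhibitory networks with synaptic shot noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete inhibitory pulses can destabilize the asynchronous state of a sparse network of quadratic integrate-and-fire neurons. We determine how much coupling this takes in the shot-noise mean field of Goldobin, di Volo and Torcini, which describes identical neurons with in-degree $K\ge1$, drive $I>0$ and instantaneous pulses of amplitude $g>0$. Put $J=Kg/\sqrt I$ and $J_*=26\pi/\sqrt{155}$. For an absolute constant $C_0$, which we do not compute, the state is linearly stable if $J\le J_*/(1+C_0K^{-2})$ and has a growing oscillatory mode if $J\ge J_*(1+C_0K^{-2})$. No scaling relation among $K$, $g$ and $I$ is assumed. As $K\to\infty$, the instability sets in when inhibition cancels $26/31$ of the drive, and its frequency is twice the firing rate.

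## Introduction

In a sparse network, the spikes that sustain the activity also generate its fluctuations. This is the basis of the theory of balanced states [1] and of collective rhythms with irregular firing [2]. The fluctuations are often replaced by Gaussian noise, although finite pulse amplitudes can change a neuron's response substantially [3].

Goldobin, di Volo and Torcini [4] retained the full Poisson input for inhibitory quadratic integrate-and-fire (QIF) neurons, with $I=i_0\sqrt K$ and $g=g_0/\sqrt K$. Their numerical Hopf line is re-entrant and differs markedly from that of the diffusion approximation [5]. They report that the asynchronous state is unstable whenever $i_0/g_0^2<0.00029$. Later work gives a weakly nonlinear analysis [6] and a two-cumulant reduction [7], again locating the line numerically in truncated systems. Rigorous results exist for other jump models, including excitatory leaky neurons [8] and neurons with random firing [9].

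These studies leave open how weak the coupling can be at an instability, and whether some choice of in-degree and pulse size keeps the asynchronous state stable at arbitrarily strong coupling.

In this Letter we answer both questions for the untruncated mean-field equation. The entire stability boundary lies between two fixed positive values of $Kg/\sqrt I$, and it converges to one explicit value as $K\to\infty$. In particular, the constant bound on $i_0/g_0^2$ in [4] can be improved to
$$
\frac{155}{676\pi^2}\sqrt K\,\bigl(1+O(K^{-2})\bigr),
$$
and no further.

## The network and its mean field

Each neuron follows $\dot V=V^2+I$, fires at $+\infty$ and restarts at $-\infty$. A spike from any of its $K$ inputs lowers $V$ by $g$. The mean-field equation of [4] is
$$
\partial_tP+\partial_V[(V^2+I)P]=K\nu(t)\,[P(V+g,t)-P(V,t)],\qquad \nu=\lim_{V\to\pm\infty}V^2P .
$$

We measure voltage in units of $\sqrt I$ and time in units of $1/\sqrt I$. The drive becomes $1$, the pulse amplitude becomes $\alpha=g/\sqrt I$, and $J=K\alpha$.

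Write $V=-\cot x$ with $x\in\mathbb R/\pi\mathbb Z$. A pulse acts by the circle diffeomorphism $\Phi$ defined by $\cot\Phi(x)=\cot x+\alpha$. It fixes $0$ and satisfies $\Phi(x)\le x$ on $[0,\pi]$. With $\mathcal Tw=(w\circ\Phi^{-1})(\Phi^{-1})'$, the phase density obeys
$$
\partial_tw=-\partial_xw+Kw(0,t)(\mathcal Tw-w).
$$

For a stationary density put $\nu=w(0)$, $r=K\nu$ and $G(x)=w(\pi-x)/\nu$. Constancy of the flux is equivalent to
$$
G(x)=1+r\int_{\Phi(x)}^xG,\qquad \frac1\nu=\int_0^\pi G. \tag{1}
$$
This Volterra equation has a nonnegative kernel. Its solution is therefore unique, increases with $r$, obeys the comparison principle, and satisfies $1\le G\le e^{rx}$. Hence $K=r\int_0^\pi G$ increases continuously from $0$ to $\infty$ with $r$, and
$$
K\le e^{\pi r}-1. \tag{2}
$$
Each pair $(K,\alpha)$ thus has exactly one asynchronous state. It is smooth, by bootstrapping in $w'=r(\mathcal Tw-w)$. The number
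$$
b=r\alpha=J\nu
$$
is the ratio of the mean inhibitory current to the drive.

The linearized problem is
$$
\lambda u=\mathcal Mu+\frac{u(0)}\nu w',\qquad \mathcal M=-\partial_x+r(\mathcal T-1), \tag{3}
$$
for periodic $C^1$ functions $u$ of zero mean. We call the state *stable* if (3) has no eigenvalue with $\operatorname{Re}\lambda\ge0$, *unstable* if it has one with $\operatorname{Re}\lambda>0$, and *marginal* otherwise.

## Phase diagram

Set $b_*=26/31$ and $J_*=\pi b_*/\sqrt{1-b_*}=26\pi/\sqrt{155}\simeq6.56$.

**Theorem.** *There is an absolute constant $C_0$ such that, for all $K\ge1$ and $g,I>0$, the asynchronous state is*
$$
\text{stable if }\ J\le\frac{J_*}{1+C_0K^{-2}},\qquad \text{unstable if }\ J\ge J_*(1+C_0K^{-2}).
$$
*Eigenvalues with positive real part are never real. As $K\to\infty$, uniformly in $g$ and $I$:*

- *Stable states satisfy $b\le b_*+O(K^{-2})$.*
- *Marginal states satisfy $b=b_*+O(K^{-2})$, and their imaginary eigenvalues have frequency $|\lambda|/2\pi=2\nu\,(1+O(K^{-2}))$.*

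Since $J^{-2}=i_0/(g_0^2\sqrt K)$, this gives the bound announced above. The theorem follows from three propositions, all for $K\ge1$.

**Proposition 1 (small pulses).** *There is an absolute $C_1$ such that, for each $L>0$ and all sufficiently small $\alpha$, the state is stable if $b\le b_*-C_1\alpha^2$ and unstable if $b_*+C_1\alpha^2\le b\le1+L\alpha^{2/3}$. For $b$ near $b_*$, one has $\pi\nu=\sqrt{1-b}+O(\alpha^2)$, and every eigenvalue with $\operatorname{Re}\lambda\ge0$ has $|\operatorname{Im}\lambda|=4\sqrt{1-b}+O(\alpha^2)$.*

**Proposition 2 (subthreshold neurons).** *There is $\eta_0>0$ such that the state is unstable if $b>1$ and $\eta:=b\alpha/(b-1)^{3/2}\le\eta_0$.*

**Proposition 3 (large pulses).** *For each $L>0$ and all sufficiently large $\alpha$, the state is unstable if $r\le L\alpha$.*

*Proof of the theorem.* If $\alpha\le1$ and $b\ge1+L\alpha^{2/3}$, then $\eta\le L^{-3/2}+L^{-1/2}$. Taking $L$ large, Propositions 1 and 2 give instability for all $b\ge b_*+C_1\alpha^2$ when $\alpha\le\alpha_0$, for some $\alpha_0>0$.

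At fixed $\alpha$, $J$ increases with $b$, and $J=\pi b/\sqrt{1-b}+O(\alpha^2)$ near $b_*$. For $\alpha\le\alpha_0$ the state is therefore
$$
\text{stable if }J\le J_*-C_2\alpha^2,\qquad\text{unstable if }J\ge J_*+C_2\alpha^2. \tag{4}
$$

If $\alpha\ge\alpha_0$ and $r\ge L'\alpha$ with $L'$ large, then $b\ge2$ and $\eta\le3/\sqrt{L'}\le\eta_0$. By Propositions 2 and 3, the states with $\alpha\ge\alpha_0$ that are not unstable have bounded $\alpha$ and $r$. By (2), they also have bounded $K$.

Thus every state that is not unstable has $J\le J_1$ for an absolute $J_1$, and so $\alpha\le J_1/K$. For $K\ge J_1/\alpha_0$, (4) gives $J<J_*+C_2J_1^2K^{-2}$. For smaller $K$, the bound $J\le J_1$ suffices once $C_0$ is large.

Next consider a state with $J\le J_*$ that is not stable. If $\alpha\le\alpha_0$, then (4) gives $J_*<J(1+C_2J_*K^{-2})$. Otherwise $J>\alpha_0$ and $K<J_*/\alpha_0$, so $J_*<J(1+C_0K^{-2})$ for large $C_0$.

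The assertions for large $K$ follow from Proposition 1 and $\alpha\le J_1/K$. Positive real eigenvalues are excluded by (10) below. ∎

## The characteristic function

We Fourier transform in voltage, as Frisch and Lloyd [10] did for the stationary Riccati equation with Poisson kicks. For smooth periodic $u$, let $\hat u(k)=\int e^{ikV}u\,dx$.

The voltage density $u/(1+V^2)$ is a finite combination of $(1+V^2)^{-j}$ and $V(1+V^2)^{-j-1}$, $j\ge1$, plus a remainder whose derivatives decay to any prescribed order. Hence $\hat u$ is continuous, is a Schwartz function on each closed half-line, and satisfies
$$
[\hat u']:=\hat u'(0+)-\hat u'(0-)=-2\pi u(0). \tag{5}
$$

Put $p=ik$, $y=\hat w$ and
$$
q(p)=r\frac{1-e^{-\alpha p}}p=\sum_{j\ge0}q_jp^j,\qquad q_j=\frac{b(-\alpha)^j}{(j+1)!}.
$$
On the imaginary axis, $|q^{(j)}|\le b\alpha^j$. For $k\ne0$, the equations $\mathcal Mw=0$ and $(\lambda-\mathcal M)u=w'$ become
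$$
y_{pp}=(q-1)y,\qquad \hat u_{pp}+(1-q-\lambda/p)\hat u=qy. \tag{6}
$$
Here $y(0)=1$, and $\hat u(0)=0$ when $u$ has zero mean.

More generally, let $\operatorname{Re}\lambda\ge0$, and let $e$ be a Schwartz function on $k\ge0$ with
$$
-e''+(1-q+i\lambda/k)e=R,\qquad e(0)=0. \tag{7}
$$
Write $\|e\|^2=\int_0^\infty|e|^2dk/k$ and $|R|_*^2=\int_0^\infty(1+k)|R|^2dk$. Testing (7) against $\bar e$ and taking imaginary and real parts gives
$$
\int_0^\infty\bigl[\operatorname{Re}\lambda+r(1-\cos\alpha k)\bigr]|e|^2\frac{dk}k\le|R|_*\|e\|, \tag{8}
$$
$$
\int_0^\infty\bigl(|e'|^2+(1-b)|e|^2\bigr)dk\le|\lambda|\|e\|^2+|R|_*\|e\|. \tag{9}
$$
Estimates on $k\le0$ always follow by conjugation.

By (8), $\lambda-\mathcal M$ is injective on functions of zero mean. It is a bounded perturbation of $\partial_x$, which has compact inverse on such functions, so it is invertible. Define
$$
u_\lambda=(\lambda-\mathcal M)^{-1}w',\qquad F(\lambda)=1-u_\lambda(0)/\nu .
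$$
The eigenvalues of (3) in $\operatorname{Re}\lambda\ge0$ are exactly the zeros of $F$.

There is also a probabilistic formula for $F$. Let $X_t$ be the phase of a neuron receiving pulses at rate $r$. Its generator is $\mathcal L\varphi=\varphi'+r(\varphi\circ\Phi-\varphi)$. For $\operatorname{Re}\lambda>0$, solve $(\lambda-\mathcal L)U=G$ on the circle.

Reflection conjugates $\Phi$ to $\Phi^{-1}$, so differentiation shows that $u_\lambda(x)=-\nu U'(-x)$. At $x=0$ the equation reads $\lambda U(0)-U'(0)=1$. Therefore
$$
F(\lambda)=\lambda\,\mathbb E_0\int_0^\infty e^{-\lambda t}G(X_t)\,dt . \tag{10}
$$
In particular, $F$ is holomorphic in the right half-plane and positive on the positive axis.

## Stability of the asynchronous regime: small pulses

Throughout this section $\alpha$ is small. The constants $c,C>0$ may change from line to line. Put
$$
A=1-b,\qquad \rho=\sqrt A\quad(b\le1),\qquad D=b\alpha/2,\qquad b_1=0.85,
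$$
so that $b_*<b_1<6/7$. We distinguish range (a), $b\le b_1$, from range (b), $b_1\le b\le1+L\alpha^{2/3}$.

**Lemma 1.** *In range (a), $y$ is uniformly bounded in the Schwartz space of $[0,\infty)$, and $\pi\nu=\rho+O(\alpha^2)$. In range (b),*
$$
\int_0^\infty k^{2n}|y|^2dk\le C_n\alpha^{-(2n+1)/3},\qquad \nu\ge c\alpha^{2/3}.
$$

*Proof.* (a) From $y''=(1-q)y$ we get $|y|''\ge A|y|$ in distributions, so $|y|\le e^{-\rho k}$. The equation then bounds all derivatives.

The difference $h=y-e^{-\rho k}$ solves $-h''+Ah=(q-b)y$ with $h(0)=0$. Thus $h=O(\alpha)$ and $h'(0)=\int_0^\infty e^{-\rho k}(q-b)y\,dk$. Since $q-b=-iDk+O(\alpha^2k^2)$, the real part of this integral is $O(\alpha^2)$. Finally, $\pi\nu=-\operatorname{Re}y'(0+)$ by (5).

(b) For $k\ge k_0=C\alpha^{-1/3}$,
$$
\operatorname{Re}(1-q)+\operatorname{Im}(1-q)\ge1-b+c\min(\alpha k,1)\ge\alpha^{2/3}.
$$
Test the equation against $\sigma^2\bar y$, where $\sigma$ is real and vanishes on $[0,k_0]$. Adding real and imaginary parts and absorbing the cross term gives
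$$
\alpha^{2/3}\int\sigma^2|y|^2\le2\int\sigma'^2|y|^2 .
$$
Since $|y|\le1$, the choice $\sigma=\min((k-k_0)_+,\alpha^{-1/3})$ proves the case $n=0$. The choices $\sigma=(k-k_0)_+^n$ give the others by induction.

For the rate, regard $\psi=G/(1+V^2)$ as a function of $V$. It solves $(1+V^2)\psi=1+r\int_{V-\alpha}^V\psi$. Take $V_0=\sqrt{L+1}\,\alpha^{1/3}$ and $\theta=3(L+1)\alpha^{-1/3}$. Then both $V_0^2+1-b$ and $1-q(\theta)$ are at least $\alpha^{2/3}$.

A supersolution is therefore obtained by starting with the constant $\alpha^{-2/3}$, growing exponentially at rate $\theta$ on $[-V_0-\alpha,V_0]$, and staying constant afterwards. Hence $\psi\le C\alpha^{-2/3}$, and $1/\nu\le\pi(1+b\sup\psi)\le C\alpha^{-2/3}$. ∎

**Lemma 2.** *In range (a), solutions of (7) satisfy*
$$
|e'(0)|\le C(1+|\lambda|)^3\,|R|_*/(b\alpha).
$$
*In range (b), for bounded $\lambda$ with $\operatorname{Re}\lambda>0$, they satisfy $|e'(0)|\le C|R|_*/\operatorname{Re}\lambda$.*

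*Proof.* Let $m$ be the maximum of $|e'|$ on $0\le k\le1/(12+4|\lambda|)$. On this interval (7) gives $|e'(k)-e'(0)|\le m/4+|R|_*$. Hence $|e(k)|\ge k(\frac23|e'(0)|-\frac43|R|_*)$ there, and
$$
|e'(0)|\le C(1+|\lambda|)\|e\|+2|R|_* .
$$
Together with (8), this settles range (b).

In range (a) we may assume $\|e\|\ge|R|_*$. Then (9) gives $\|e\|_{H^1}^2\le C(1+|\lambda|)\|e\|^2$.

For $\delta\le1$, the points within $\delta$ of $2\pi\mathbb Z/\alpha$ contribute at most $C\delta\|e\|_{H^1}^2$ to $\|e\|^2$. Near zero this follows from $|e(k)|^2\le k\int|e'|^2$, and elsewhere from the Sobolev inequality on disjoint intervals of length two. Choose $\delta=c/(1+|\lambda|)$ so that this contribution is at most $\|e\|^2/2$.

At all remaining points, $r(1-\cos\alpha k)\ge cb\alpha\delta^2$. Now (8) gives $\|e\|\le C(1+|\lambda|)^2|R|_*/(b\alpha)$. ∎

We next reduce $F$ to finite determinants. The construction is related to the pseudo-cumulant expansion of [11], but we expand about the exact stationary solution and bound the remainder.

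Fix $M$. Let $\mathsf P$ be the $M\times M$ matrix whose only nonzero entries are
$$
\mathsf P_{nn}=\Delta_n:=\lambda^2+4n^2A,\qquad \mathsf P_{n,n+1}=-n(2n+1)\lambda,
$$
$$
\mathsf P_{n,n+2}=n^2(n+1)(n+2),\qquad \mathsf P_{nm}=-2n(n+m)q_{n-m}\quad(m<n).
$$
Let $\mathbf f_n=-2nq_{n-1}$, and obtain $\mathsf Q$ by subtracting $\mathbf f$ from the first column of $\mathsf P$. Thus
$$
\mathsf Q_{11}=\lambda^2+\Omega^2,\qquad \Omega^2=4A+2b,\qquad \mathsf Q_{n1}=-2n^2q_{n-1}\quad(n\ge2).
$$
Here $\Omega$ is the frequency of the noiseless firing-rate equations of [12]. Put $E_0=\det\mathsf P$ and $E=\det\mathsf Q$.

**Lemma 3.** *Uniformly for bounded $\lambda$ with $\operatorname{Re}\lambda\ge0$,*
$$
E_0F-E=\begin{cases}O(\alpha^{M-1})&\text{in range (a)},\\ O(\alpha^{2M/3-1}/\operatorname{Re}\lambda)&\text{in range (b), if }\operatorname{Re}\lambda>0.\end{cases}
$$
*In range (a), moreover, $F=1+O(1/|\lambda|)$ as $|\lambda|\to\infty$ in $\operatorname{Re}\lambda\ge0$, uniformly in $b$ and $\alpha$.*

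*Proof.* Let $(d_n)=\operatorname{adj}(\mathsf P)\mathbf f$ and $d_{M+1}=0$. Then $d_1=E_0-E$. The quantities $\alpha^{m-n}\mathsf P_{nm}$ and $\alpha^{1-n}\mathbf f_n$ are bounded, so $d_n=O(\alpha^{n-1})$.

Define $a_n=(\lambda d_n-n(n+1)d_{n+1})/(2n)$, and put
$$
a=\sum_{n=1}^Ma_np^n,\qquad d=\sum_{n=1}^Md_np^n,\qquad \tilde u=ay+d\,y_p .
$$
With primes denoting $p$-derivatives, the operator in (6) maps $\tilde u$ to
$$
\bigl[a''+2(q-1)d'+q'd-\lambda a/p\bigr]y+\bigl[2a'+d''-\lambda d/p\bigr]y_p .
$$
The second bracket vanishes. For $n\le M$, the coefficient of $p^{n-1}$ in the first is $-(\mathsf Pd)_n/(2n)=E_0q_{n-1}$.

Taylor's theorem and the bounds on $q^{(j)}$ and $d_n$ now show that $e=E_0\hat u_\lambda-\tilde u$ solves (7) with
$$
|R|\le Cb(\alpha|k|)^M|y|.
$$
Since the jump of the $k$-derivative of $\tilde u$ is $-2\pi\nu d_1$, (5) gives $[e']=2\pi\nu(E_0F-E)$. By Lemma 1, $|R|_*$ is $O(b\alpha^M)$ in range (a) and $O(\alpha^{(2M-1)/3})$ in range (b). Lemma 2 and the lower bounds on $\nu$ give both estimates.

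For large $\lambda$, take $M=1$ and divide by $\Delta_1$. Then $[e']=2\pi\nu(F-1-2b/\Delta_1)$, and $R/(b\alpha)$ is uniformly bounded in Schwartz space. Subtracting $kR/(i\lambda)$ from $e$ changes $e'(0)$ by $O(1/|\lambda|)$ and replaces $R$ by
$$
-(-\partial_k^2+1-q)(kR)/(i\lambda).
$$
After four such steps $|R|_*=O(b\alpha|\lambda|^{-4})$, and Lemma 2 finishes the proof. ∎

*Proof of Proposition 1.* At $\alpha=0$ both matrices are triangular. To first order in $\alpha$, the only additional permutations contributing to their determinants are adjacent transpositions. Therefore
$$
E=\prod_{n=1}^M\mathsf Q_{nn}\left[1+2D\lambda\sum_{n=1}^{M-1}\frac{t_n}{\mathsf Q_{nn}\mathsf Q_{n+1,n+1}}\right]+O(\alpha^2), \tag{11}
$$
where denominators are to be cleared, $t_1=12$, and $t_n=n(n+1)(2n+1)^2$ for $n\ge2$. The same formula holds for $E_0$, with $\mathsf P$ in place of $\mathsf Q$ and $t_1=18$.

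Up to conjugation, the roots of $E$ at $\alpha=0$ are $\lambda_1=i\Omega$ and $\lambda_n=2in\rho$ for $n\ge2$. By (11), a simple root moves by $D\gamma_n+O(\alpha^2)$, where
$$
\gamma_1=\frac6{7b-6},\qquad
\gamma_2=\frac6{6-7b}-\frac{15}{2A}=\frac{3(31b-26)}{2A(6-7b)},\qquad
\gamma_n=-\frac{3n^2}{2A}\quad(3\le n<M). \tag{12}
$$
For $E_0$ the coefficient is $-3n^2/(2A)$ for every $n<M$. When $b$ and $A$ are bounded away from zero, these roots of $E_0$ thus lie in the left half-plane.

**Range (a).** The roots at $\alpha=0$ are uniformly separated, so they depend analytically on $(b,\alpha)$. Replacing $(\lambda,\alpha)$ by $(-\lambda,-\alpha)$ conjugates $\mathsf Q$ by $\operatorname{diag}((-1)^n)$. Hence $\operatorname{Re}\lambda_n$ is odd in $\alpha$ and $\operatorname{Im}\lambda_n$ is even. The real parts also vanish at $b=0$. It follows that
$$
\operatorname{Re}\lambda_n=D(\gamma_n+O(\alpha^2))\quad(n<M),\qquad \operatorname{Im}\lambda_2=4\rho+O(\alpha^2).
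$$

By Lemma 3, all zeros of $F$ satisfy $|\lambda|\le R_0$ for an absolute $R_0$. Choose $M\ge6$ with $2M\sqrt{1-b_1}>R_0+2$. Each zero is then within $O(\alpha^5)$ of some $\lambda_n$ with $n<M$, or of its conjugate.

Since $K\ge1$, we have $b\ge c\alpha$ and $D\ge c\alpha^2$. By (12), only $n=2$ is possible. For $C_1$ large and $b\le b_*-C_1\alpha^2$, we have $\operatorname{Re}\lambda_2\le-c\alpha^4$, so there is no zero at all.

For $b_*+C_1\alpha^2\le b\le b_1$, we have $\operatorname{Re}\lambda_2\ge c\alpha^3$. Rouché's theorem on the circle of radius $c\alpha^3/2$ about $\lambda_2$ gives a zero of $E_0F$. It is a zero of $F$, because $E_0$ does not vanish in that disc.

**Range (b).** It suffices to treat sequences with $\alpha\to0$ and $b\to b_\infty\in[b_1,1]$. Choose $M\ge7$, and also $M>n$ if $\Omega=2n\rho$ at $b_\infty$. We claim that $E$ has a root with real part at least $c\alpha$. There are three cases.

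*No resonance.* If $b_\infty<6/7$, use $\gamma_2>0$. If $b_\infty>6/7$ and $\Omega\ne2n\rho$ in the limit for every $n$, use $\gamma_1>0$. This includes $b_\infty=1$.

*The resonance $\Omega=4\rho$, at $b_\infty=6/7$.* Two roots $\lambda',\lambda''$ approach $i\Omega$. Their sum is analytic in $(b,\alpha)$, so its real part is $O(\alpha)$. Evaluating (11) at $i\Omega$ and dividing by the other factors gives
$$
(i\Omega-\lambda')(i\Omega-\lambda'')=\frac{6D}{i\Omega}(1+o(1)).
$$
The imaginary part on the left is $o(|\operatorname{Re}\lambda'|+|\operatorname{Re}\lambda''|)$. Thus $(|\operatorname{Re}\lambda'|+|\operatorname{Re}\lambda''|)/\alpha\to\infty$, and the bound on the sum proves the claim.

*The resonances $\Omega=2n\rho$ with $n\ge3$.* Let $\mathsf S$ be the Schur complement of $\mathsf Q$ on the indices $\{1,n\}$. Write $\lambda=i\Omega+Dz$, with $z$ bounded and $\operatorname{Re}z\ge0$. Put $\delta=(\Omega-2n\rho)/D$, which is real but need not be bounded. Expanding principal minors as in (11) gives
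$$
\mathsf S_{11}=2\lambda D\,(z-\gamma_1+o(1)),\qquad
\mathsf S_{nn}=2\lambda D\,(z+i\delta-\gamma_n)(1+o(1)),
$$
where $\gamma_1>0>\gamma_n$. The scaling used in Lemma 3 gives $\mathsf S_{1n}=O(1)$ and $\mathsf S_{n1}=O(\alpha^{n-1})$.

For $n=3$ we have, in the limit, $b=16A$, $\lambda^2=-36A$ and $\Delta_2=-20A$. Consequently
$$
\mathsf S_{13}=6-\frac{30\lambda^2}{\Delta_2}+o(1)\to-48,\qquad
\frac{\mathsf S_{31}}{D^2}=-\frac{12}b-\frac{240}{\Delta_2}+o(1)\to\frac{45}{4A}.
$$
The equation $\det\mathsf S=0$ therefore takes the form
$$
z=\gamma_1+\frac\mu{z+i\delta-\gamma_n}+o(1),
$$
with $\mu=15/(4A^2)$ for $n=3$ and $\mu=0$ for $n\ge4$. The right side maps a large closed half-disc in $\operatorname{Re}z\ge0$ into its part $\operatorname{Re}z\ge\gamma_1/2$. Brouwer's theorem proves the claim.

In each case at most one other root of $E$ has the same limit. We can thus surround the root by a circle of radius comparable to $\alpha$ on which $\operatorname{Re}\lambda\ge c\alpha$ and $|E|\ge c\alpha^2$. The error in Lemma 3 is $O(\alpha^{8/3})$, and $E_0$ has no zero inside. Rouché's theorem gives a zero of $F$. ∎

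## Instability for subthreshold neurons

When $b>1$, the mean input alone cannot make a neuron fire. We show that $F$ then changes its order of magnitude along the positive axis in a way that a zero-free function cannot. The last step uses the idea behind Jentzsch's theorem on zeros of partial sums [13].

*Proof of Proposition 2.* Put $\kappa=\sqrt{b-1}$ and $V=\kappa v$, and measure time in units of $1/\kappa$. Let $\varepsilon=\alpha/\kappa$ and $B=b/\kappa^2\ge1$, so that $\eta=B\varepsilon$. Assume $\eta\le1$. The generator becomes
$$
\mathcal L\varphi=(v^2-1+B)\varphi'-\frac B\varepsilon\,[\varphi(v)-\varphi(v-\varepsilon)].
$$
If $\varphi''$ is nonnegative and nondecreasing up to $v$, then
$$
(v^2-1)\varphi'\le\mathcal L\varphi\le(v^2-1)\varphi'+\tfrac\eta2\varphi''. \tag{13}
$$
By (10),
$$
H(z):=\frac{F(\kappa z)}z=\mathbb E\int_0^\infty e^{-zt}G(v_t)\,dt,\qquad v_0=-\infty .
$$

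Let $\Theta=\kappa\int_0^xG$, extended to the unwrapped phase $x\ge0$. By (1), $\mathcal L\Theta=1$, and
$$
G=(v^2-1+B)\Theta'=1+\frac B\varepsilon[\Theta(v)-\Theta(v-\varepsilon)].
$$
In particular, the expectation of $\Theta$ grows at unit speed. Upward motion is continuous, so the first hitting time $\tau_\ell$ of a level $\ell$ has mean $\Theta(\ell)$.

*A global upper bound.* We claim that
$$
G\le1+4B\eta^{-1}(\Theta+1). \tag{14}
$$
It suffices to check one period. For $B\le4$ the claim is immediate. For $B\ge4$, put $\theta=4/\eta$, so that $\theta\varepsilon\le1$. At a first point where $\Theta'=\theta(\Theta+1)$, we would have
$$
(B-1)\theta(\Theta+1)\le1+\frac B\varepsilon(1-e^{-\theta\varepsilon})(\Theta+1)\le1+(B-\tfrac43)\theta(\Theta+1).
$$
This is impossible because $\theta>3$. Hence $\Theta'<\theta(\Theta+1)$, which implies (14). Consequently
$$
|H(z)|\le CB/\eta,\quad\text{locally uniformly in }\operatorname{Re}z>0. \tag{15}
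$$

*A better bound for large real $z$.* On $v\le v_*:=-1-\sqrt\eta$, put $\xi=(v-1)/(v+1)$. Then $(v^2-1)\xi'=2\xi$, and (13) gives
$$
2\le\mathcal L\log\xi\le\tfrac52,\qquad \mathcal L\xi^3\le12\xi^3 .
$$
Comparison in (1) yields $\frac45\le(v^2-1)\Theta'\le1$. Thus, for $v\le v_*$,
$$
\Theta\le\tfrac12\log\xi,\qquad \frac{4B}{5(v^2-1)}\le G\le B\xi . \tag{16}
$$
For $\tau=\tau_{v_*}$ and $z\ge13$, Dynkin's formula gives
$$
\xi(v_*)^3\,\mathbb Ee^{-z\tau}+\mathbb E\int_0^\tau e^{-zt}\xi(v_t)^3dt\le1 .
$$
Split $H$ at $\tau$, using (16) before that time and (14) afterwards. We obtain
$$
H(z)\le B+C\eta^{3/2}B\eta^{-1}(1+\Theta(v_*))\le CB\qquad(z\ge13). \tag{17}
$$

*Lower bounds.* Let $\varphi(v)=\int_{-\infty}^v(s^2-1)^{-2}ds$. By (13) and (16),
$$
\mathcal L\varphi\le\frac3{2(v^2-1)}\le\frac{2G}B\qquad(v\le v_*).
$$
For $z>0$ and $\ell\le v_*$, Dynkin's formula and Jensen's inequality give
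$$
H(z)\ge\tfrac B2\varphi(\ell)\,\mathbb Ee^{-z\tau_\ell}\ge\tfrac B2\varphi(\ell)\,\xi(\ell)^{-z/2}.
$$
Choosing $\ell=-2$ and $\ell=v_*$, respectively, we find
$$
H(z)\ge c_zB\quad(z>0),\qquad H(1)\ge cB\eta^{-1/4}. \tag{18}
$$

*Existence of a zero.* Suppose that $H$ has no zero in the right half-plane along some sequence with $\eta\to0$. The functions
$$
\frac{\log|H(z)/B|}{\log(1/\eta)}
$$
are then harmonic. They are locally bounded above by (15), and bounded below at $z=1$ by (18). Harnack's principle gives a harmonic subsequential limit.

By (17) and (18), this limit vanishes on $[13,\infty)$ and is at least $1/4$ at $z=1$. That contradicts its real analyticity on the positive axis. ∎

## Instability for large pulses

For large pulses, (6) is a short-range perturbation of the Coulomb wave equation. We use this to obtain an exact eigenvalue condition, and then determine the sign of the growth rate.

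*Proof of Proposition 3.* By (2), $r\ge r_0:=\pi^{-1}\log2$. It suffices to treat sequences with $\alpha\to\infty$ and $\beta:=r/\alpha\to\beta_\infty\in[0,L]$. Put
$$
z=\lambda/\alpha,\qquad \zeta=\beta+z,\qquad s=r+\lambda=\alpha\zeta .
$$
We work in a region $|z|\le C\beta$, $\operatorname{Re}z\ge-\beta/2$. After replacing $p$ by $p/\alpha$, the homogeneous equation in (6) is
$$
f''=\left(\frac{\zeta-\beta e^{-p}}p-\frac1{\alpha^2}\right)f. \tag{19}
$$
Let $\phi_z$ be its solution with $\phi_z(0)=0$ and $\phi_z'(0)=1$. Write $W(f,h)=fh'-f'h$.

*Coulomb and Jost solutions.* Without the term $\beta e^{-p}$, equation (19) has the solutions
$$
\chi^\pm=\Gamma(1\pm is/2)\,e^{\pm ip/\alpha}\,U(\pm is/2,0,\mp2ip/\alpha),
$$
where $U$ is Tricomi's function. Its expansions [14, §§13.2, 13.7] give $\chi^\pm=O(|p|^Ce^{\mp\operatorname{Im}p/\alpha})$ at infinity in $\operatorname{Re}p\ge0$, for fixed parameters. At zero they give $\chi^\pm=1+\zeta p\log p+m^\pm p+o(p)$, where
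$$
m^\pm=\zeta\left[\log\frac2\alpha\mp\frac{i\pi}2+\Psi(1\pm is/2)+2\gamma_{\rm E}-1\right]\pm\frac i\alpha .
$$
Here $\Psi$ is the digamma function and $\gamma_{\rm E}$ is Euler's constant. The reflection formula and asymptotics of $\Psi$ yield
$$
m^+-m^-=\frac{2\pi i\zeta}{e^{\pi s}-1},\qquad m^\pm=\zeta(\log\zeta+2\gamma_{\rm E}-1)+O(1/\alpha). \tag{20}
$$

Let $\mathcal K(p,t)$ solve the Coulomb equation in $t$, with value $0$ and derivative $1$ at $t=p$. Define solutions of (19) by
$$
f_z^\pm(p)=\chi^\pm(p)-\beta\int_p^{p+\infty}\mathcal K(p,t)\frac{e^{-t}}tf_z^\pm(t)\,dt. \tag{21}
$$
Along horizontal lines in $\operatorname{Re}p\ge0$, $|p|\ge1$, the equation for $(f,\alpha f')$ is a rotation plus $O(1/|p|)$. Gronwall's inequality therefore bounds $\mathcal K$ polynomially in $t-p$. Hence (21) converges by iteration, and $f_z^\pm$ and its derivative obey the stated bound for $\chi^\pm$.

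Put $j_z^\pm=f_z^\pm(0)$, which will be nonzero wherever we use it. Set $h_z^\pm=f_z^\pm/j_z^\pm$ and $h_z=(h_z^++h_z^-)/2$. Evaluating the Wronskian at $+\infty$ and using (20) gives
$$
h_z^\pm=h_z\pm i\pi\nu_z\phi_z,\qquad \nu_z:=\frac\zeta{(e^{\pi s}-1)j_z^+j_z^-}. \tag{22}
$$

*The eigenvalue condition.* Let $\operatorname{Re}\lambda>0$. The restrictions of $y$ and $\hat u_\lambda$ to each imaginary half-axis extend to entire functions $y_\pm$ and $u_\pm$. For $u_\pm$, this follows from the Frobenius expansion and $u_\pm(0)=0$.

Apply the same horizontal Gronwall estimate to the coupled equations (6). It shows that these functions and their derivatives decay faster than any power on $\arg p=\pm\pi/4$, and are polynomially bounded between that ray and the real axis. The Wronskian of $y_\pm$ and $h_0^\pm$ thus vanishes, so $y_\pm=h_0^\pm$.

Since $W(h_0^\pm,h_z^\pm)'=zh_0^\pm h_z^\pm/p$, Green's identity along the ray and an integration by parts give
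$$
u_\pm'(0)=-\beta\int\frac{1-e^{-p}}p\,h_0^\pm h_z^\pm\,dp=\frac\beta z\int e^{-p}\,W(h_0^\pm,h_z^\pm)\,dp .
$$
The last contour can be rotated to the positive real axis. By (5), $F=1-(u_+'(0)-u_-'(0))/(2\pi i\nu_0)$. Inserting (22) and integrating by parts once more, we obtain
$$
zF=\zeta-\beta zY(z,0)-\beta\frac{\nu_z}{\nu_0}\bigl(1+zY(0,z)\bigr),\qquad
Y(z,z'):=\int_0^\infty e^{-p}h_z\phi_{z'}\frac{dp}p .
$$
Thus $F(\lambda)=0$ whenever $\operatorname{Re}\lambda>0$ and
$$
e^{\pi\lambda}=1+(1-e^{-\pi r})(\mathcal R(z)-1),\qquad
\mathcal R(z):=\frac{j_0^+j_0^-}{j_z^+j_z^-}\,\frac{1+zY(0,z)}{1-\beta zY(z,0)/\zeta}. \tag{23}
$$

We may pass to the limit in (21) and $Y$ by dominated convergence. Indeed, (20) and the Frobenius series give local convergence. The coefficients of both differential equations are uniformly small for large real $p$ and large $\alpha$. Hence, uniformly for $0\le p\le t$,
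$$
|\chi^\pm(p)|\le Ce^{p/4},\qquad |\phi_z(p)|\le Cpe^{p/4},\qquad |\mathcal K(p,t)|\le Cte^{t/4}.
$$

*The case $\beta_\infty=0$.* Now $f_z^\pm\to1$, $\phi_z\to p$ and $\mathcal K(0,t)\to t$. Thus $j_z^\pm=1-\beta+o(\beta)$ and $Y\to1$, so
$$
\mathcal R=1+z+\beta z/\zeta+o(\beta).
$$
Choose an integer $n$ with $r\le2n<r+2$, and write (23) as
$$
\lambda=2in+\pi^{-1}\log\bigl[1+(1-e^{-\pi r})(\mathcal R-1)\bigr]. \tag{24}
$$
Brouwer's theorem on $|\lambda-2in|\le r_0/2$ gives a solution $\lambda=2in+O(\beta)$. Since $\operatorname{Re}z=o(\beta)$, it satisfies
$$
\operatorname{Re}\lambda=\frac{\beta(1-e^{-\pi r})}\pi\left[\frac{4n^2}{r^2+4n^2}+o(1)\right]>0 .
$$

*The case $\beta_\infty>0$.* We use the same symbols for the limiting objects. The term $\alpha^{-2}$ disappears from (19), and both Coulomb solutions become $2\sqrt{\zeta p}\,K_1(2\sqrt{\zeta p})$, where $K_1$ is the modified Bessel function. In particular $j_z^+=j_z^-=:j_z$.

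For real $z\ge0$, the potential $(\zeta-\beta e^{-p})/p$ is positive. The Jost solution is positive near infinity and tends to zero, so convexity gives $j_z>0$. Hence $\mathcal R$ is analytic near $z=0$, and the convergence to it is uniform there. We show that $|\mathcal R(i\omega)|>1$ for small $\omega>0$.

The function
$$
\mathcal N(z,z')=\frac{j_z}{j_{z'}}\left[1-\frac\beta{\beta+z}(z-z')Y(z,z')\right]
$$
equals $1$ on the diagonal. We may therefore write $\log\mathcal N=-(z-z')\,T(z,z')$ with $T$ analytic. Since $\mathcal R(z)=\mathcal N(0,z)/\mathcal N(z,0)$,
$$
\log\mathcal R(z)=2T(0,0)z+z^2\,\frac d{dz}T(z,z)\Big|_{z=0}+O(z^3). \tag{25}
$$
The coefficients are real, and $T(z,z)=(\beta/\zeta)Y(z,z)-\partial_\zeta\log j$.

To compute this, replace $e^{-p}$ by $e^{-ap}$ and regard $j$ as a function of $(\zeta,\beta,a)$. Rescaling $p$ shows that it is homogeneous of degree zero. Differentiating the equation and applying Green's identity with $\phi_z$ gives, at $a=1$,
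$$
\partial_\beta\log j=-Y(z,z),\qquad \partial_a\log j=\beta\int_0^\infty e^{-p}h_z\phi_z\,dp .
$$
Euler's identity for homogeneous functions then yields
$$
T(z,z)=\frac\beta{\beta+z}\int_0^\infty e^{-p}h_z\phi_z\,dp. \tag{26}
$$

For $z\ge0$ we have $1/(h_z\phi_z)=\phi_z'/\phi_z-h_z'/h_z$. Both $\phi_z'/\phi_z$ and $-h_z'/h_z$ are positive and increase with $z$, by Sturm comparison. The integral in (26) is therefore positive and nonincreasing, while its prefactor has strictly negative derivative. The quadratic coefficient in (25) is negative, so $|\mathcal R(i\omega)|>1$ for small $\omega>0$.

Fix such an $\omega$, small enough that $|\log\mathcal R(i\omega)|<1$, and choose integers $n$ with $2n/\alpha\to\omega$. Since $r\to\infty$, Brouwer's theorem applied to (24) on $|\lambda-2in|\le1$ gives a solution with
$$
\operatorname{Re}\lambda\to\pi^{-1}\log|\mathcal R(i\omega)|>0 .
$$
This proves Proposition 3 and completes the proof of the theorem. ∎

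## Conclusions

In the shot-noise mean field, oscillatory instability requires $Kg/\sqrt I$ to exceed one absolute constant, and is guaranteed once it exceeds another. At large in-degree the two bounds meet at $26\pi/\sqrt{155}$. Consequently, no scaling of drive and pulse amplitude yields a stable asynchronous state with asymptotically complete balance: in the limit, at least $5/31$ of the drive remains uncancelled.

The threshold is set by the second harmonic of single-neuron firing, through $\gamma_2$ in (12). The collective mode of frequency $\Omega$ is still damped there. The resulting frequency ratio of two is consistent with the simulations in [6], where this ratio is always at least two. It also resembles the two-cluster oscillations found with Gaussian noise in [15].

Our results concern the spectrum of the linearized mean-field equation. They do not exclude finite-amplitude oscillations coexisting with a stable asynchronous state, as observed in [4]. We have not computed $C_0$, and the numerical data indicate that it is large, since [4] finds stable states with $J$ above $100$ at $K=100$. Explicit bounds at such in-degrees, and a lower bound on the coupling needed for oscillations of arbitrary amplitude, remain open.

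## References

1. C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).
2. N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).
3. M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).
4. D. S. Goldobin, M. di Volo and A. Torcini, *Discrete synaptic events induce global oscillations in balanced neural networks*, arXiv:2311.06159.
5. M. di Volo, M. Segneri, D. S. Goldobin, A. Politi and A. Torcini, Chaos **32**, 023120 (2022).
6. D. S. Goldobin, M. V. Ageeva, M. di Volo, F. Tixidre and A. Torcini, Phys. Rev. E **112**, 034301 (2025).
7. M. V. Ageeva and D. S. Goldobin, arXiv:2508.06253.
8. G. Dumont and P. Gabriel, arXiv:1710.05596.
9. Q. Cormier, E. Tanré and R. Veltz, arXiv:2008.11116.
10. H. L. Frisch and S. P. Lloyd, Phys. Rev. **120**, 1175 (1960).
11. D. S. Goldobin, M. di Volo and A. Torcini, Phys. Rev. Lett. **127**, 038301 (2021).
12. E. Montbrió, D. Pazó and A. Roxin, Phys. Rev. X **5**, 021028 (2015).
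13. R. Jentzsch, Acta Math. **41**, 219 (1916).
14. *NIST Digital Library of Mathematical Functions*, Chapters 5 and 13.
15. Y. Feld, A. K. Hartmann and A. Torcini, arXiv:2402.06548.
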